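# Lower Bounds for Geometry based Interactive Database Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Thakurta use Mirror Descent to answer linear queries, privately and online, about a real vector known to lie in a convex set. We ask how close any online mechanism can come to the best offline mechanism for the same set and the same queries. For unconstrained data, recent work shows that the gap is polylogarithmic. We show that a symmetric convex constraint can make it polynomial. Let $n$ bound the $L_1$ norm of the data and let $\epsilon=1$. For $\delta=n^{-2}$, we construct a polytope of dimension $\mathrm{poly}(n)$ and query sequences of offline error $\mathrm{polylog}(n)$, such that every online mechanism has error $\Omega(n^{1/5})$ on one of them. For $\delta=0$, we determine the worst-case gap: it is $n^{1/3}$ up to logarithmic factors, for non-adaptive sequences whose offline error has a known upper bound.

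## 1 Introduction

A database curator often has public knowledge about the data it protects, such as a bound on a group norm or a trace norm. The interactive mechanisms of [13,12] maintain a public estimate of the dataset and pay for privacy only when they correct it. Jain and Thakurta [15] make these corrections by Mirror Descent, with a potential function suited to the convex set containing the data. This gives smaller error for several classes of graphs and matrices.

How far can such improvements go? The natural target is the *offline optimum*: the least error achievable for the given convex set by a mechanism that sees all the queries in advance. For unconstrained datasets in $d$ dimensions and approximate privacy, this target is now essentially met. Nikolov, Tang and Ullman [19] come within polylogarithmic factors of it online. Nikolov and Tang [18] do so for adaptive queries, and show that a factor $\Omega(\sqrt{\log d}/\log\log d)$ is necessary. Bun, Steinke and Ullman [3] separated online from offline release earlier, but their universes are exponentially large, so their gaps are also polylogarithmic in $d$.

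In this paper, we show that the target is out of reach once the mechanism must exploit a convex constraint. Our lower bounds apply to all online mechanisms, and hence to every potential function. To our knowledge, they are the first gaps between online and offline release of linear queries that are polynomial in the dimension.

**Our Contributions:** As in [15], datasets are real vectors and adjacency is measured in $L_1$. We take $\epsilon=1$ and a symmetric convex constraint of $L_1$ radius $n$.

1. **A polynomial gap under approximate privacy:** Mirror Descent has error $\tilde O(\sqrt n)$ on bounded queries. For inverse polynomial $\delta\le n^{-2}$ and each $1\le\omega\le\sqrt n$, we give an instance with offline error $\tilde O(\omega)$ and online error $\Omega(n^{1/5}\omega^{3/5})$.
2. **A larger gap under pure privacy:** We give an instance with offline error $\tilde O(n^{1/6})$ and online error $\Omega(\sqrt n)$.
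3. **A matching mechanism:** For every symmetric convex constraint, we give a purely private online mechanism that, given $\omega$, has error $\tilde O(n^{1/3}\omega)$ on each non-adaptive sequence of pure offline error at most $\omega$. A loss of at most $\tilde O(n^{1/3})$ was known for counting queries on $n$ records under approximate privacy [19], without a matching lower bound.

**Paper Outline:** Section 2 fixes notation. Section 3 states the results, compares them with Mirror Descent, and presents the mechanism. Section 4 constructs a polytope and derives both lower bounds from it.

## 2 Notation and Preliminaries

Datasets and queries are vectors in $\mathbb R^d$, and the answer to $f$ on $x$ is $\langle f,x\rangle$. We write $B_p$ for the unit $L_p$ ball and $\|G\|$ for the operator norm. The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$, the number of queries $k$, and $1/\delta$ when $\delta>0$. For composition and the Laplace, Gaussian and exponential mechanisms, see [10].

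**Definition 1 (Promise)** *A promise of radius $n$, where $n$ is a positive integer, is a compact convex set $\mathcal C=-\mathcal C\subseteq nB_1$.*

The polar of a closed symmetric convex set $P$ is $P^\circ=\{f:|\langle f,x\rangle|\le1\ \forall x\in P\}$. We use the standard facts that $P^{\circ\circ}=P$ and that
$$(P\cap Q)^\circ\subseteq P^\circ+Q^\circ\quad\text{when $Q^\circ$ is compact.}\tag{1}$$

**Definition 2 (Haar layers)** *Let $b$ be a power of two. For each $\ell\in\{2,4,\dots,b\}$, the layer of length $\ell$ has one vector $\phi_I\in\mathbb R^b$ for each dyadic interval $I$ of length $\ell$. It equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. One further layer, of length $b$, consists of the all-ones vector. The coefficients of $z\in\mathbb R^b$ are $\lambda_I=\langle z,\phi_I\rangle/|I|$.*

There are $J=1+\log_2b$ layers. Summing over all of them, $z=\sum\lambda_I\phi_I$ and $\|z\|_2^2=\sum|I|\lambda_I^2$. This basis was used for private range queries in [21].

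## 3 Problem Definition and Overview

An *offline* mechanism receives the whole sequence $\mathcal F=(f_1,\dots,f_k)$. An *online* mechanism knows $k$ and must answer each query before seeing the next. Both know $\mathcal C$. We use the privacy definition of [15] with $\epsilon=\gamma=1$.

**Definition 3 (Differential privacy)** *A mechanism $\mathcal A$ is $(1,\delta)$-private if, for every query sequence, all $x,x'\in\mathbb R^d$ with $\|x-x'\|_1\le1$, and every event $\mathcal O$,*
$$\Pr[\mathcal A(x)\in\mathcal O]\le e\Pr[\mathcal A(x')\in\mathcal O]+\delta.$$

**Definition 4 (Error)** *A mechanism has error at most $\alpha$ on $\mathcal F$ if, for every $x\in\mathcal C$, with probability at least $0.9$ all its answers are within $\alpha$ of the truth. The infimum of this error over offline $(1,\delta)$-private mechanisms is $\mathrm{opt}_\delta(\mathcal C,\mathcal F)$.*

**Theorem 1 (Lower bound, approximate privacy)** *For all sufficiently large $n$ and all $1\le\omega\le\sqrt n$, there are a promise $\mathcal C$ of radius $n$ in dimension $d=O(n^7)$ and a family $\mathfrak Q$ of sequences of $k=O(n^{8/5})$ queries from $\{\pm1\}^d$ such that, for $0<\delta\le n^{-2}$:*

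*(i) every $\mathcal F\in\mathfrak Q$ has $\mathrm{opt}_\delta(\mathcal C,\mathcal F)=O(\omega\log^2n\,\log^{3/2}(1/\delta))$;*

*(ii) every online $(1,\delta)$-private mechanism has error $\Omega(n^{1/5}\omega^{3/5})$ on some $\mathcal F\in\mathfrak Q$.*

**Theorem 2 (Lower bound, pure privacy)** *For every $n\ge2$, there are a promise $\mathcal C$ of radius $n$ in dimension $d=O(n^5)$ and a family $\mathfrak Q$ of sequences of $k<4n$ queries from $\{\pm1\}^d$ such that:*

*(i) every $\mathcal F\in\mathfrak Q$ has $\mathrm{opt}_0(\mathcal C,\mathcal F)=O(n^{1/6}\log^2n)$;*

*(ii) every online $(1,0)$-private mechanism has error at least $\sqrt n/2$ on some $\mathcal F\in\mathfrak Q$.*

**Theorem 3 (Upper bound, pure privacy)** *For every promise $\mathcal C\subset\mathbb R^d$ of radius $n$, every $k$ and every $\omega>0$, there is an online $(1,0)$-private mechanism with error $O(n^{1/3}\omega\log^2(2dkn))$ on every fixed sequence $\mathcal F$ of $k$ queries with $\mathrm{opt}_0(\mathcal C,\mathcal F)\le\omega$.*

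The lower bounds hold for non-adaptive queries, even if the mechanism knows $\mathfrak Q$ and $\omega$. As in [19,18], the benchmark is the offline optimum for the sequence actually asked. The promises are purpose-built polytopes of real vectors. We claim no gap for integer histograms with $\gamma=1$, or for the particular norm balls studied in [15]. We make no claims about running time.

### 3.1 Comparison with Mirror Descent

A small offline error allows each query to be replaced by one of small sensitivity.

**Lemma 1** *Let $\delta\le1/2$, $\omega>0$ and $\mathrm{opt}_\delta(\mathcal C,\mathcal F)\le\omega$. Then every $f\in\mathcal F$ has a proxy $\tilde f$ with $\|\tilde f\|_\infty\le2\omega$ and $f-\tilde f\in2\omega\,\mathcal C^\circ$.*

*Proof.* Suppose that $\langle f,x\rangle>2\omega$ for some $x\in\mathcal C\cap B_1$, and take a private mechanism with error less than $\langle f,x\rangle/2$. Its answer to $f$ exceeds $\langle f,x\rangle/2$ with probability at least $0.9$ on $x$, and at most $0.1$ on $0$. This is impossible, as $0.9>0.1e+\delta$. Hence $f\in2\omega(\mathcal C\cap B_1)^\circ$, and (1) applies. ∎

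For $\delta>0$, Theorem 3 of [15] with $p=\log d/(\log d-1)$ gives an online $(1,\delta)$-private mechanism with error $\tilde O(\sqrt n)$ for data in $nB_1$ and queries in $B_\infty$. Run on the rescaled proxies, it has error $\tilde O(\sqrt n\,\omega)$. So Mirror Descent loses at most a factor $\tilde O(n^{1/2})$ on every promise. By Theorem 1, no mechanism lowers this exponent below $1/5$. We leave the exact exponent for approximate privacy open. For pure privacy, Theorems 2 and 3 show that it is $1/3$.

### 3.2 Online Query Release under Pure Privacy

We now prove Theorem 3. Set
$$m=12\lceil n^{1/3}\rceil,\quad L=\ln(200dkn),\quad\kappa=4\sqrt L,\quad\eta=\frac1{6L},\quad T=12L^2,$$
and rescale the queries so that $\omega=1/(4m)$. Let $V$ be the set of $2d$ signed standard basis vectors.

The mechanism keeps a set $S$ of stored queries, positive coordinate weights $\mu_j$, and weights $W_v$ for $v\in V$. The latter define the estimate $\hat x=n\sum_vW_vv/\sum_vW_v$. A query $f$ is *explained* if
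$$f=\sum_{s\in S}c_sf_s+r+f',\qquad\|c\|_2\le\kappa,\quad\|r\|_\infty\le1,\quad\sum_j\mu_jr_j^2\le\frac4n,\quad f'\in\mathcal C^\circ.\tag{2}$$
Stored queries are always explained.

The mechanism also draws hidden independent counters $N_v$, $v\in V$, with $\Pr[N_v=i]=(1-e^{-L})e^{-Li}$ for $i\ge0$. On dataset $x$, a *test* of $r$ fires with probability $O/(1+O)$, where the odds are
$$O(x,N)=\exp\big(\eta(\langle r,x-\hat x\rangle-T)\big)\prod_{v\in V}\Big(1+\tfrac12\langle r,v\rangle\Big)^{N_v}.$$

---
**Algorithm 1** Online release under a convex promise

Initialize $S=\emptyset$, $\mu_j=1/d$ and $W_v=1$. Proxies and decompositions are chosen by fixed rules. After halting, answer $0$ to all queries. For each query $f$:

1. If $f$ is not explained:
   - halt if $|S|=2m-1$ or if $f$ has no proxy as in Lemma 1;
   - otherwise store $f$ as $f_s$ and record $y_s=\langle\tilde f,x\rangle+\mathrm{Lap}(4)$.
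2. Choose a decomposition (2). Test $r$, and if that test does not fire, test $-r$.
3. If the test of $r'\in\{r,-r\}$ fires, *update*: set $W_v\leftarrow W_v(1+\frac12\langle r',v\rangle)$ and $\mu_j\leftarrow\mu_j(1+r_j^2)$. Halt if this is update number $2n$. Otherwise return to Step 1 with the same $f$.
4. If neither test fires, output $\sum_sc_sy_s+\langle r,\hat x\rangle$.
---

The test-and-update structure is that of [13,12,15], and the rule for $W$ is from [7]. Charging coordinates separately follows [16,8,18], which work with approximate privacy. The hidden counters are close in spirit to the input smoothing of [22], which, like [11], concerns offline release under pure privacy.

Let $r_t$ be the vector in test $t$, and let $U$ be the set of tests that fire. Each update adds at most $4/n$ to $\sum_j\mu_j$, and $a\le2\ln(1+a)$ on $[0,1]$. Hence in every run,
$$\sum_j\mu_j\le9,\qquad\sum_{t\in U}\langle r_t,v\rangle^2\le2\ln(9d)\le2L\quad\forall v\in V.\tag{3}$$

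**Lemma 2 (Privacy)** *Algorithm 1 is $(1,0)$-private.*

*Proof.* Fix the test outcomes and the values $y_s$. These determine the output and every $r_t$ and $\hat x$. Their joint density is a product of Laplace densities and the probability $P(x)$ of the test outcomes. There are fewer than $2m$ proxies, each of sensitivity at most $1/(2m)$, so the Laplace part changes by a factor at most $e^{1/2}$ between adjacent datasets. Further,
$$P(x)=\sum_Nq(x,N),\qquad q(x,N)=\Pr[N]\prod_{t\in U}O_t(x,N)\prod_t\big(1+O_t(x,N)\big)^{-1}.$$

Let $\|x'-x\|_1\le1$, and write $x'-x=\mathbb E\,v$ for a random $v\in V$. For fixed $N$, form $N'$ by increasing $N_v$ by one with probability $2\eta$, and leaving $N$ unchanged otherwise. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we have
$$\mathbb E\,O_t(x,N')=O_t(x,N)\big(1+\eta\langle r_t,x'-x\rangle\big)\le O_t(x',N),$$
$$\mathbb E\ln O_t(x,N')\ge\ln O_t(x',N)-\tfrac\eta2\,\mathbb E\langle r_t,v\rangle^2,$$
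$$\mathbb E\ln\Pr[N']=\ln\Pr[N]-2\eta L.$$
By concavity, the first line gives $\mathbb E\ln(1+O_t(x,N'))\le\ln(1+O_t(x',N))$. Sum the second line over $U$ and use (3). Together these yield
$$\ln q(x',N)\le3\eta L+\mathbb E\ln q(x,N')\le\tfrac12+\ln\mathbb E\,q(x,N').$$
For each fixed increment, the map $N\mapsto N'$ is injective. Exponentiating and summing over $N$ therefore gives $P(x')\le e^{1/2}P(x)$. ∎

The next lemma is the source of the exponent $1/3$. It turns unexplained queries into a packing in the sense of [14].

**Lemma 3** *If $\mathrm{opt}_0(\mathcal C,\mathcal F)\le1/(4m)$, then Algorithm 1 never halts in Step 1.*

*Proof.* Proxies exist by Lemma 1. So a halt gives $2m\le k$ queries, renumbered $f_1,\dots,f_{2m}$, each unexplained when exactly its predecessors were stored.

The explained vectors form a closed symmetric convex set. Separating $f_t$ from it gives a vector $g_t$ with $\langle f_t,g_t\rangle=1$ that lies in the polar of each of the three summands in (2). Thus
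$$\sum_{s<t}\langle f_s,g_t\rangle^2\le\kappa^{-2},\qquad g_t\in\mathcal C,$$
and by (1),
$$g_t=g_t'+g_t'',\qquad\sum_j\frac{g_t'(j)^2}{\mu_j}\le\frac n4,\qquad\|g_t''\|_1\le1.$$
The weights only increase, so we may use the final $\mu$ for every $t$.

At least $m$ indices $s$ satisfy $\sum_{t>s}\langle f_s,g_t\rangle^2\le2/\kappa^2$. Keep $m$ of them and discard the others. For uniformly random signs $\sigma$, let $x_\sigma=\frac1m\sum_t\sigma_tg_t\in\mathcal C$. By Cauchy–Schwarz and (3),
$$\mathbb E\|x_\sigma\|_1\le1+\frac1m\sum_j\Big(\sum_tg_t'(j)^2\Big)^{1/2}\le1+\frac32\sqrt{\frac nm}\le1+\frac m{20}.$$

Call $\sigma$ good if $\|x_\sigma\|_1\le4+m/5$ and $|\sum_{t>s}\sigma_t\langle f_s,g_t\rangle|\le1/2$ for all $s$. By Markov's inequality, the first condition fails with probability at most $1/4$. By Hoeffding's, the second fails with probability at most $2me^{-L}\le1/4$. So at least $2^{m-1}$ sign vectors are good. If two good vectors first differ at $s$, their answers to $f_s$ differ by at least $1/m$.

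Take a $(1,0)$-private mechanism with error less than $1/(2m)$ on $\mathcal F$. Its sets of accurate outputs for the good $x_\sigma$ are disjoint. By group privacy, each has probability at least $0.9e^{-5-m/5}$ on the dataset $0$. But $2^{m-1}\cdot0.9e^{-5-m/5}>1$ for $m\ge12$, a contradiction. ∎

**Lemma 4 (Utility)** *On a fixed sequence with $\mathrm{opt}_0(\mathcal C,\mathcal F)\le1/(4m)$, Algorithm 1 has error $O(L^2)$.*

*Proof.* Let $x\in\mathcal C$. We have $N=0$ except with probability $2de^{-L}$. Call a test wrong if it fires with $\langle r_t,x-\hat x\rangle\le T/2$, or does not fire with $\langle r_t,x-\hat x\rangle\ge3T/2$. Given $N=0$, each of the at most $2(k+2n)$ tests is wrong with probability at most $e^{-L}$. Assume that none is wrong.

Let $\hat x_t$ be the estimate at test $t$. Since $x/n\in\operatorname{conv}V$, the update rule and (3) give
$$\frac1{2n}\sum_{t\in U}\langle r_t,x\rangle-\frac L2\ \le\ \ln\sum_vW_v\ \le\ \ln(2d)+\frac1{2n}\sum_{t\in U}\langle r_t,\hat x_t\rangle.$$
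Hence $|U|T/2\le3nL$, so $|U|<2n$. By Lemma 3, the algorithm answers every query without halting.

In each answer, $r$ contributes error at most $3T/2$, $f'$ at most $1$, and the proxies at most $\|c\|_1/(2m)\le\kappa$. What remains is the combination $Z$ of the Laplace noises with coefficients $c$. For a fixed sequence, $c$ is independent of these noises, so
$$\mathbb E\big[e^{Z/(8\kappa)}\mid c\big]=\prod_s\Big(1-\frac{c_s^2}{4\kappa^2}\Big)^{-1}\le\frac43.$$
Thus $|Z|\le8\kappa L$ except with probability $3e^{-L}$. The total failure probability is at most $(2d+5k+4n)e^{-L}<0.1$. ∎

Undoing the rescaling multiplies the error by $4m\omega$, which proves Theorem 3.

## 4 Lower Bounds

### 4.1 A Prefix Polytope

As in the prefix queries of [3], each query reads one bit of a string and reveals the earlier bits. We encode the strings in polynomial dimension. The main difficulty is that the offline mechanism must then be accurate on the whole convex hull, and private under arbitrary $L_1$ perturbations. Parts (b) and (c) below make this possible.

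For $u\in\{\pm1\}^b$, let $u_{<t}$ denote its first $t-1$ bits.

**Lemma 5** *Let $b\ge2$ be a power of two. There are $D=O(b^5)$ and vectors $\chi_v\in\{\pm1\}^D$, one for each string $v$ of length less than $b$, with the following properties. Put*
$$a(u)=\frac1{D\sqrt b}\sum_{t=1}^bu_t\chi_{u_{<t}},\qquad K_b=\operatorname{conv}\{\pm a(u)\},\qquad z^u(x)_t=\sqrt b\,u_t\langle\chi_{u_{<t}},x\rangle.$$
*Then for every $u\in\{\pm1\}^b$:*

*(a) $\|a(u)\|_1\le1$ and $\langle\chi_{u_{<t}},a(u)\rangle=u_t/\sqrt b$;*

*(b) $\|z^u(x)\|_2\le\sqrt{3b}\,\|x\|_1$ for all $x$ in the span of $K_b$;*

*(c) for $x\in K_b$, the coefficients of $z^u(x)$ in each Haar layer have $L_1$ norm at most $3$.*

*Proof.* Take $\psi_1,\dots,\psi_b\in\{\pm1\}^{D_1}$, with $D_1=O(b^2)$, whose entries at a uniformly random position are unbiased and 4-wise independent [1]. Take $\xi_v\in\{\pm1\}^{D_2}$, with $D_2=4b^3$, such that $|\langle\xi_v,\xi_{v'}\rangle|\le D_2/b$ for $v\ne v'$. These exist because, by Hoeffding's inequality, random vectors fail with probability at most $4^be^{-2b}<1$. For $v$ of length $t-1$, let $\chi_v=\psi_t\otimes\xi_v$, so that $D=D_1D_2$.

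(a) Vectors belonging to strings of different lengths are orthogonal. This gives the inner products, and also $\|a(u)\|_1\le\sqrt D\,\|a(u)\|_2=1$.

(b) Write $x=\sum_t\psi_t\otimes y_t$, and let $y(s)=(y_t(s))_{t\le b}$ for $s\le D_2$. Then $|z^u(x)_t|\le\sqrt b\,D_1\sum_s|y_t(s)|$, so
$$\|z^u(x)\|_2\le\sqrt b\,D_1\sum_s\|y(s)\|_2.$$
A random entry $X$ of $\sum_ty_t(s)\psi_t$ has $\mathbb EX^2=\|y(s)\|_2^2$ and $\mathbb EX^4\le3\|y(s)\|_2^4$. Hölder's inequality gives $\mathbb E|X|\ge\|y(s)\|_2/\sqrt3$. Summing over $s$ gives $\|x\|_1\ge D_1\sum_s\|y(s)\|_2/\sqrt3$.

(c) By convexity and symmetry, it suffices to take $x=a(u')$. The entries of $z^u(x)$ equal $1$ before the first position where $u$ and $u'$ differ, equal $-1$ there, and have magnitude at most $1/b$ afterwards. So $z^u(x)$ is the indicator of an initial interval plus a vector of $L_1$ norm at most $2$. In each layer, the indicator has at most one nonzero coefficient, of magnitude at most $1$. The second vector contributes at most $2$. ∎

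### 4.2 Approximate Privacy

In this section, we prove Theorem 1. Fix a large constant $A$, and then a constant $b_0$ that is large in terms of $A$. Let $b$ be the least power of two with $b\ge b_0(\sqrt n/\omega)^{12/5}$, and put $w=\lceil An/\sqrt b\rceil$ and $k=wb$. Then $b=O(n^{6/5})$ and $w=\Omega(n^{2/5})$, and for large $n$,
$$\omega^2\ge nb^{-5/6},\qquad w\le\frac{2An}{\sqrt b}\le\frac n{400},\qquad k\delta\le1.\tag{4}$$
The promise $\mathcal C$ consists of the $n\times D$ matrices whose rows all lie in $K_b$. It has radius $n$ and dimension $O(n^7)$.

**The Hard Distribution:** For $t\le b$ and $i\le n$, independently draw $p_t\sim N(0,I_w/w)$ and a uniform $h_{it}\in\{\pm1\}^w$. Given these, draw independent bits $u_{it}\in\{\pm1\}$ with means $\bar u_{it}=\tanh\langle p_t,h_{it}\rangle$. Row $i$ of the dataset is $a(u_i)$.

The queries come in $b$ rounds of $w$ queries each. Row $i$ of query $j$ in round $t$ is $h_{it}(j)\chi_{u_{i,<t}}$. By Lemma 5(a), the true answers in round $t$ form the vector
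$$\frac n{\sqrt b}\,Y_t,\qquad Y_t=\frac1n\sum_iu_{it}h_{it}.$$
Let $\nu_t=\mathbb E[u_{it}h_{it}\mid p_t]$. For every unit vector $y$ we have $\langle y,\nu_t\rangle\le\mathbb E|\langle y,h_{it}\rangle|\le1$, so $\|\nu_t\|_2\le1$. Also $\mathbb E\|Y_t-\nu_t\|_2^2\le w/n$.

Let $G$ be the $k\times n$ matrix whose block in round $t$ and column $i$ is $G_{ti}=u_{it}h_{it}-\nu_t$. Given $p$, the blocks are independent and centered. The law of $u_{it}h_{it}$ has density $1+\tanh\langle p_t,\cdot\rangle\le2$ with respect to the uniform law on $\{\pm1\}^w$. Hence $y^TGy'$ is subgaussian with an absolute constant, for all unit vectors $y,y'$. The standard $1/4$-net argument [20] gives, for the submatrix with row set $R$ and column set $S$,
$$\Pr[\|G_{RS}\|>\tau]\le2\cdot9^{|R|+|S|}e^{-\Omega(\tau^2)}.$$
By a union bound, for some $\Lambda=\Theta(\sqrt{\log n})$, with probability at least $0.9$,
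$$\|G_{RS}\|\le\Lambda\sqrt{|R|+|S|}\qquad\text{for all }R,S.\tag{5}$$
The same tail bound shows that the matrix $H_t$ with columns $h_{1t},\dots,h_{nt}$ has $\mathbb E\|H_t\|^2=O(n)$, with an absolute constant.

We let $\mathfrak Q$ be the set of query sequences arising from triples $(p,h,u)$ that satisfy (5).

**The Online Lower Bound:** We use a fingerprinting argument [4] in its score-function form [5,17]. Suppose that an online $(1,\delta)$-private mechanism has error at most $\alpha=n/(20\sqrt{bw})$ on all of $\mathfrak Q$. Run it on the hard distribution. Multiply its answers in round $t$ by $\sqrt b/n$ and project onto the Euclidean unit ball, obtaining $\hat Y_t$.

With probability at least $0.8$, we have $\|\hat Y_t-\nu_t\|_2\le1/20+\|Y_t-\nu_t\|_2$. The distance is always at most $2$. For a standard normal $g$,
$$\mathbb E\langle p_t,\nu_t\rangle=\mathbb E[g\tanh g]=\mathbb E\cosh^{-2}g\ge\mathbb Ee^{-g^2}=1/\sqrt3.$$
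Since $\mathbb E\|p_t\|_2^2=1$ and $\mathbb E\big|\|p_t\|_2-1\big|\le\sqrt{2/w}$, it follows for large $n$ that
$$\mathbb E\langle p_t,\hat Y_t\rangle\ge\frac1{\sqrt3}-\frac1{20}-\sqrt{\frac wn}-2\Big(0.2+\sqrt{\frac2w}\Big)\ge\frac1{20}.$$

Define
$$Z_i=\sum_t(u_{it}-\bar u_{it})\langle h_{it},\hat Y_t\rangle,\qquad V_i=\sum_t\langle h_{it},\hat Y_t\rangle^2.$$
The mechanism's input depends only on $(u,h)$, and $\nabla_{p_t}\ln\Pr[u\mid p,h]=\sum_i(u_{it}-\bar u_{it})h_{it}$. Gaussian integration by parts therefore gives
$$\sum_i\mathbb EZ_i=\sum_t\mathbb E\operatorname{div}_{p_t}\mathbb E[\hat Y_t\mid p,h]=w\sum_t\mathbb E\langle p_t,\hat Y_t\rangle\ge\frac{An\sqrt b}{20}.\tag{6}$$

Let $Z_i'$ and $V_i'$ be the same statistics when row $i$ of the dataset is replaced by zero and the queries are unchanged. The two datasets are adjacent. Moreover $|Z_i|\le2k$ and $V_i\le k$ for every output. Applying privacy for each fixed $(p,h,u)$, and using $k\delta\le1$, we get
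$$\mathbb E|Z_i|\le e\,\mathbb E|Z_i'|+2,\qquad\mathbb EV_i'\le e\,\mathbb EV_i+1.$$

In the modified run, the answers in round $t$ depend on $u_i$ only through $u_{i,<t}$, because the mechanism is online. Conditioned on $p$, $h$, the other rows and the mechanism's coins, the terms of $Z_i'$ are thus martingale differences. So $\mathbb E(Z_i')^2\le\mathbb EV_i'$. Finally, $\sum_i\mathbb EV_i\le\sum_t\mathbb E\|H_t\|^2=O(nb)$. By Cauchy–Schwarz,
$$\sum_i\mathbb EZ_i\le e\Big(n\sum_i(e\,\mathbb EV_i+1)\Big)^{1/2}+2n=O(n\sqrt b),$$
with a constant independent of $A$. This contradicts (6) for large $A$. Since $\alpha=\Omega(\sqrt n\,b^{-1/4})=\Omega(n^{1/5}\omega^{3/5})$, part (ii) follows.

**The Offline Mechanism:** Fix $\mathcal F\in\mathfrak Q$ and a triple $(p,h,u)$ that produces it and satisfies (5). The triple is chosen from $\mathcal F$ alone, and the dataset is now an arbitrary point. We first approximate the answers by a function of small Euclidean sensitivity.

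**Lemma 6** *There is a map $\Phi:\mathcal C\to\mathbb R^k$ that is within $O(J\Lambda\omega)$ of the true answers in every coordinate, and satisfies $\|\Phi(x)-\Phi(x')\|_2=O(J\Lambda\omega)$ for all $x,x'\in\mathcal C$ with $\|x-x'\|_1\le1$.*

*Proof.* Let $z_i=z^{u_i}(x_i)$, with Haar coefficients $\lambda_{iI}$. The answers in round $t$ are
$$\frac1{\sqrt b}\sum_iz_{it}u_{it}h_{it}=\frac{\nu_t}{\sqrt b}\sum_iz_{it}+\sum_{\text{layers}}v_t,\qquad v_t=\frac{\phi_I(t)}{\sqrt b}\sum_i\lambda_{iI}G_{ti},$$
where $I$ is the interval of the layer that contains $t$. Define $\Phi$ by keeping the first term, and replacing each coordinate $a$ of each layer's vector $v\in\mathbb R^k$ by $\operatorname{sgn}(a)\max(|a|-\tau,0)$, where $\tau=5\Lambda\omega$. This changes each answer by at most $J\tau$.

Let $x,x'\in\mathcal C$ be adjacent. By Lemma 5(b) and $\|\nu_t\|_2\le1$, the first term, as a vector in $\mathbb R^k$, changes by at most $\sqrt3$ in Euclidean norm. Now fix a layer of length $\ell$ and put $g=\sqrt{b/\ell}$. It suffices to show that its thresholded vector changes by $O(\Lambda\omega)$.

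*Few coordinates survive.* Let $R$ be the set of coordinates in the rounds of an interval $I$ where $|v(x)|>\tau$. By (5) and $|\lambda_{iI}|\le3$,
$$\tau^2|R|\le\Lambda^2(|R|+n)\frac{9n}b.$$
As $\omega^2\ge n/b$, this gives $|R|\le n^2/(b\omega^2)\le nb^{-1/6}$. Let $R_I$ be the union of these sets for $x$ and $x'$. We also have $|R_I|\le w\ell\le2An\sqrt b/g^2$. The geometric mean of the two bounds, with (4), gives
$$|R_I|=O(nb^{1/6}/g)=O(b\omega^2/g).\tag{7}$$

*The coefficients move little.* Let $\Delta_{iI}=\lambda_{iI}(x)-\lambda_{iI}(x')$ and $\rho_i=(\sum_I\Delta_{iI}^2)^{1/2}$. Lemma 5 gives $\rho_i\le6$ and $\sum_i\rho_i\le\sqrt3\,g$. Hence, using Minkowski's inequality for the second bound,
$$\sum_I\|\Delta_{\cdot I}\|_2^2\le6\sqrt3\,g,\qquad\sum_I\|\Delta_{\cdot I}\|_1^2\le3g^2.\tag{8}$$

*Combining the bounds.* Let $G_R$ be the restriction of $G$ to a nonempty row set $R$, and let $y\in\mathbb R^n$. As in [6], sort the entries of $y$ by magnitude and cut them into blocks of size $|R|$. The Euclidean norms of the blocks sum to at most $\|y\|_2+\|y\|_1/\sqrt{|R|}$. Applying (5) to each block gives
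$$\|G_Ry\|_2^2\le4\Lambda^2\big(|R|\,\|y\|_2^2+\|y\|_1^2\big).$$
Thresholding is 1-Lipschitz, and both thresholded vectors vanish outside the sets $R_I$. By (7) and (8), their squared distance is at most
$$\frac1b\sum_I\|G_{R_I}\Delta_{\cdot I}\|_2^2=O\big(\Lambda^2(\omega^2+g^2/b)\big)=O(\Lambda^2\omega^2).\qquad∎$$

To obtain privacy on all of $\mathbb R^d$, we use propose-test-release [9] with a projection onto the promise (compare [2]). Let $\pi(x)$ be a point of $\mathcal C$ nearest to $x$ in $L_1$, and let $\tau_0=2\ln(10/\delta)$. If $\|x-\pi(x)\|_1+\mathrm{Lap}(2)>\tau_0$, output zeros. Otherwise output $\Phi(\pi(x))$ plus independent Gaussian noise in each coordinate.

Consider adjacent $x,x'$. If both are farther than $2\tau_0$ from $\mathcal C$, both runs output zeros except with probability $\delta/20$, so the privacy inequality holds. Otherwise $\|\pi(x)-\pi(x')\|_1\le4\tau_0+3$. Subdividing the segment between these points and applying Lemma 6 bounds the change in $\Phi$ by $O(\tau_0J\Lambda\omega)$. Noise of standard deviation $O(\tau_0J\Lambda\omega\sqrt{\log(1/\delta)})$ then makes the release $(1/2,\delta)$-private for this pair. The test is $(1/2,0)$-private, so the mechanism is $(1,\delta)$-private.

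For $x\in\mathcal C$, the test passes except with probability $\delta/20$. With probability at least $0.95$, all noise coordinates are within $O(\sqrt{\log k})$ standard deviations. The error is therefore $O(\omega\log^2n\,\log^{3/2}(1/\delta))$. This proves part (i) and completes the proof of Theorem 1. ∎

### 4.3 Pure Privacy

Finally, we prove Theorem 2. Let $b$ be the power of two with $2n\le b<4n$, and let $\mathcal C=nK_b$. The family $\mathfrak Q$ consists of the sequences $\mathcal F_u=(\chi_{u_{<t}})_{t\le b}$ for $u\in\{\pm1\}^b$.

**The Online Lower Bound:** We adapt the binary search packing argument of [3]. On the dataset $na(u)$, the answers to $\mathcal F_u$ are $u_tn/\sqrt b$. Suppose that an online $(1,0)$-private mechanism has error less than $n/\sqrt b$ on all of $\mathfrak Q$. On $na(u)$ and $\mathcal F_u$, the signs of its answers then equal $u$ with probability at least $0.9$. By group privacy, on the dataset $0$ and $\mathcal F_u$, they equal $u$ with probability at least $0.9e^{-n}$.

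These last probabilities sum to at most one over $u$. Indeed, they are the probabilities of the sign patterns in a single run on $0$ in which each query is $\chi_v$, with $v$ the signs of the earlier answers. But $0.9\cdot2^be^{-n}>1$. So the error is at least $n/\sqrt b\ge\sqrt n/2$ on some $\mathcal F_u$.

**The Offline Mechanism:** Fix $\mathcal F_u$, and let $\theta(x)\in\mathbb R^b$ be the vector of all Haar coefficients of $z^u(x)/\sqrt b$. Each answer is a signed sum of $J$ entries of $\theta(x)$. By Lemma 5, for $x,x'\in\mathcal C$,
$$\|\theta(x)\|_1\le R:=3J\sqrt n,\qquad\|\theta(x)-\theta(x')\|_2\le2\|x-x'\|_1.$$
Let $s=Cn^{1/6}J$ for a large constant $C$. For $y\in s\mathbb Z^b$ and $x\in\mathbb R^d$, define
$$\varphi_y(x)=\min_{x'\in\mathcal C}\big(\|\theta(x')-y\|_2+2\|x-x'\|_1\big).$$
This function is 2-Lipschitz in $L_1$ and equals $\|\theta(x)-y\|_2$ on $\mathcal C$. Sample $y$ with probability proportional to
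$$(4b)^{-\|y\|_1/s}\,e^{-\varphi_y(x)/4},$$
and answer the queries using $y$ in place of $\theta(x)$. This is an exponential mechanism, so it is $(1,0)$-private.

Let $x\in\mathcal C$ and $\theta=\theta(x)$. The weights $(4b)^{-\|y\|_1/s}$ sum to $(1+\frac2{4b-1})^b\le2$. Rounding $\theta$ toward zero gives a grid point of $L_1$ norm at most $R$, within Euclidean distance $\sqrt{sR}$ of $\theta$. Comparing with this point shows that, except with probability $1/20$,
$$\|y-\theta\|_2\le M:=\frac{4R}s\ln(4b)+\sqrt{sR}+4\ln40=O(\sqrt C\,n^{1/3}J).$$

Now suppose that $\|y-\theta\|_2\le M$ but $\|y-\theta\|_\infty>s$. Move one offending coordinate of $y$ by $s$ toward $\theta$. The squared distance falls by at least $s^2$, so the distance falls by at least $s^2/(2M)$. The weight falls by a factor of at most $4b$, and each grid point is reached in this way from at most $2b$ others. Such points $y$ therefore have total probability at most $8b^2e^{-s^2/(8M)}$. This is less than $1/20$ for large $C$, because $s^2/M=\Omega(C^{3/2}J)$.

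Hence $\|y-\theta\|_\infty\le s$ with probability at least $0.9$, and the error is at most $Js=O(n^{1/6}\log^2n)$. This proves Theorem 2. ∎
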